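# Power-Mean Majorants of Quadratic Forms from One Separating Hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peregudin proved that a quadratic upper bound for a sum of concave power means of positive semidefinite forms is certified by one linear matrix inequality whenever an associated lower envelope is convex. His proof lifts the problem to density matrices, reparametrizes the multipliers, applies Sion's minimax theorem, and shows that an infimum is attained. We prove the full theorem without any of these steps. A hyperplane separates two convex sets, and its normal vector, rescaled group by group, is the required multiplier. All powers are treated at once. The argument also gives an elementary proof of the two-form case and applies to some nonconvex envelopes.

**Keywords** Power means · S-procedure · Separation of convex sets · Reverse Hölder inequality

## 1 Introduction

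Concave power means occur in conjugate pairs, and each member of a pair describes the linear upper bounds of the other. We first fix notation for this duality.

Let $w\in\mathbb R^m_{>0}$ satisfy $\sum_i w_i=1$. For $y\in\mathbb R^m_{\ge0}$ and $p\in[-\infty,1]$, put

$$
M_{p,w}(y)=\Big(\sum_i w_iy_i^p\Big)^{1/p}\quad(p\ne0,-\infty),\qquad M_{0,w}(y)=\prod_i y_i^{w_i},\qquad M_{-\infty,w}(y)=\min_i y_i .
$$

If $p\le0$ and some $y_i=0$, the mean is $0$. With this convention every mean is continuous on $\mathbb R^m_{\ge0}$. The *conjugate* of $p$ is $q=p/(p-1)$, where $-\infty$ and $1$ are conjugate to each other. Conjugation is an involution of $[-\infty,1]$. Writing $\langle\alpha,y\rangle=\sum_i w_i\alpha_iy_i$, we have the classical reverse Hölder formula

$$
M_{p,w}(y)=\inf\big\{\langle\alpha,y\rangle \;\big|\; \alpha\in\mathbb R^m_{\ge0},\ M_{q,w}(\alpha)=1\big\}. \tag{1}
$$

Now take $y_i=x^\top A_ix$ with $A_i\succeq0$. Each $\alpha$ in (1) yields a quadratic majorant of the mean, with matrix $\sum_i\alpha_iw_iA_i$. Peregudin [9, Theorem 4.1] proved a converse, valid also for sums of means: any quadratic majorant $B$ dominates one of these matrices, provided that a certain lower envelope $V_{A,B}$ is convex. His multiplier comes from a minimax problem over density matrices. The hypothesis, however, concerns only a function on $\mathbb R^m$, which suggests a question:

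*Can the multiplier be read directly from the geometry in $\mathbb R^m$?*

It can. If $B$ is a majorant, the set where the envelope is less than $1$ misses the set where the mean exceeds $1$. A hyperplane between these sets gives the matrix inequality. Formula (1), with $p$ and $q$ exchanged, then shows that the normal vector can be scaled down to an admissible multiplier.

This note has one main *contribution* and two by-products:

1. A short proof of Peregudin's theorem at full strength, using only (1) and the separation of two disjoint convex sets.
2. A proof of the unconditional two-form case that needs no semidefinite programming.
3. A version for nonconvex envelopes, with a bound on the loss.

Section 2 discusses earlier work, and Section 3 collects the ingredients. Section 4 contains the proof and its two by-products. Section 5 concludes.

## 2 Related Work

Three lines of work bear on the argument.

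*Power-mean majorants.* The theorem and the lower-envelope hypothesis are due to Peregudin [9], and we know of no other proof of the general statement. Two cases with two forms are older. The minimum corresponds to Yuan's lemma [13]. The geometric mean with equal weights was settled by Dragičević, Treil and Volberg [4], through a connectedness argument.

*Separation and the S-procedure.* Obtaining multipliers by separation in the space of function values is the classical route to Yakubovich's S-lemma; see the survey [10]. Fradkov [5] and De Lara and Hiriart-Urruty [3] develop it for general functions, and [3] stresses that only an enlargement of the image needs to be convex. We use that observation in Section 4.3. Chancelier and De Lara [2] study the S-procedure through conditional infima, of which $V_{A,B}$ is an example. Inserting a linear function between a concave and a convex homogeneous function is the idea of the Hahn–Banach sandwich theorem; see [6] and its references. We prove the instance we need directly.

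*Convexity of quadratic images.* In [9], convexity of the envelope for two forms is derived from the Barvinok–Pataki rank bound. We use instead a rotation of two vectors, the device behind the rank-one decomposition of Sturm and Zhang [12]. The square-root construction in Example 4.1 comes from the exactness results of Kim and Kojima [8].

The tools are therefore standard. What this note adds is the choice of the two level sets and the use of (1) in both directions, which together make lifting, reparametrization and an attainment argument unnecessary.

## 3 Conjugate Means and the Unit Sublevel Set

We use the separation theorem in its basic form [11, Theorem 11.3]: *if $E,U$ are nonempty disjoint convex subsets of a finite-dimensional real inner product space, then there are $\gamma\ne0$ and $t\in\mathbb R$ with $\langle\gamma,z\rangle\le t\le\langle\gamma,y\rangle$ for all $z\in E$, $y\in U$.* Neither set needs to be closed or bounded.

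Formula (1) is a textbook fact [1, 7], and [9] quotes it without proof. We include the verification because we also need the endpoint $p=1$.

**Proposition 3.1.** *Formula (1) holds for every $p\in[-\infty,1]$.*

*Proof.* We first check that $M_{p,w}(y)M_{q,w}(\alpha)\le\langle\alpha,y\rangle$. By continuity we may take both vectors positive, and by symmetry we may take $0\le p\le1$. For $p=1$ the inequality is obvious, and for $p=0$ it is the weighted AM–GM inequality for the numbers $\alpha_iy_i$. For $0<p<1$, Hölder's inequality gives

$$
\sum_i w_iy_i^p=\sum_i w_i(\alpha_iy_i)^p\alpha_i^{-p}\le\langle\alpha,y\rangle^p\,M_{q,w}(\alpha)^{-p}.
$$

For positive $y$, equality in (1) is attained at $\alpha_i=(y_i/M_{p,w}(y))^{p-1}$ if $p$ is finite, and at $\alpha=e_j/w_j$ with $y_j$ minimal if $p=-\infty$. For general $y$, the infimum is therefore at most $M_{p,w}(y+\varepsilon\mathbf 1)$ for each $\varepsilon>0$. Let $\varepsilon\downarrow0$. ∎

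Given real symmetric $n\times n$ matrices $A_1,\dots,A_m,B\succeq0$, write

$$
a(x)=(x^\top A_1x,\dots,x^\top A_mx),\qquad b(x)=x^\top Bx .
$$

The *lower envelope* is $V_{A,B}(z)=\inf\{b(x)\mid a(x)=z\}$, where $\inf\varnothing=+\infty$. We work only with its strict unit sublevel set

$$
E=\{z\in\mathbb R^m\mid V_{A,B}(z)<1\}=\{a(x)\mid b(x)<1\}. \tag{2}
$$

This set contains $0$, and it is convex whenever $V_{A,B}$ is. The next proposition is needed only in Section 4.2.

**Proposition 3.2.** *If $m=2$, then $E$ is convex.*

*Proof.* Let $z\ne0$ be a convex combination of two points of $E$. Absorbing the coefficients into the vectors, we find $u,v$ with

$$
a(u)+a(v)=z,\qquad b(u)+b(v)<1 .
$$

Both sums are unchanged by the rotation $(u,v)\mapsto(u\cos\theta+v\sin\theta,\ v\cos\theta-u\sin\theta)$. The form $g=z_2a_1-z_1a_2$ satisfies $g(v)=-g(u)$, and a quarter turn carries $u$ to $v$. By the intermediate value theorem, we may rotate so that $g(u)=0$.

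Then $a(u)=sz$ and $a(v)=(1-s)z$ for some real $s$. Since $b(u)+b(v)<s+(1-s)$, we may assume by symmetry that $b(u)<s$. Hence $s>0$, and $z=a(u/\sqrt s)\in E$. ∎

## 4 Main Results: Majorants by Separation

### 4.1 Sums of Power Means

Partition $\{1,\dots,m\}$ into groups $\mathcal I_1,\dots,\mathcal I_K$, and write $y^k=(y_i)_{i\in\mathcal I_k}$ for $y\in\mathbb R^m$. From now on the weights $w_i>0$ sum to one *within each group*. We keep the inner product $\langle\alpha,y\rangle=\sum_{i=1}^m w_i\alpha_iy_i$. Given powers $p_k\in[-\infty,1)$ with conjugates $q_k$, define

$$
F(y)=\sum_{k=1}^K M_{p_k,w^k}(y^k),\qquad 
\mathcal A=\big\{\alpha\in\mathbb R^m_{\ge0}\;\big|\;M_{q_k,w^k}(\alpha^k)=1\text{ for all }k\big\}.
$$

If $0\le p_k<1$, then $q_k\le0$, so the constraint forces every entry of $\alpha^k$ to be positive. Thus $\mathcal A$ is exactly the multiplier set of [9].

**Theorem 4.1 (Peregudin [9]).** *Let $A_1,\dots,A_m,B\succeq0$, with every $A_i\ne0$. Of the two statements*

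*(i) $F(a(x))\le x^\top Bx$ for all $x\in\mathbb R^n$;*

*(ii) $\sum_i\alpha_iw_iA_i\preceq B$ for some $\alpha\in\mathcal A$,*

*the second always implies the first. They are equivalent if $V_{A,B}$ is convex.*

*Proof.* Applying (1) to each group gives $F(y)=\inf_{\alpha\in\mathcal A}\langle\alpha,y\rangle$. In particular, $F$ is concave, nondecreasing and positively homogeneous on $\mathbb R^m_{\ge0}$. The matrix inequality in (ii) says that $\langle\alpha,a(x)\rangle\le b(x)$ for all $x$.

*Proof of (ii) ⇒ (i).* We have $F(a(x))\le\langle\alpha,a(x)\rangle\le b(x)$.

*Proof of (i) ⇒ (ii).* The sets

$$
E=\{a(x)\mid b(x)<1\},\qquad U=\{y\in\mathbb R^m_{\ge0}\mid F(y)>1\}
$$

are nonempty. They are convex, by (2) and the concavity of $F$, and they are disjoint by (i). Choose $\gamma\ne0$ and $t$ such that

$$
\langle\gamma,z\rangle\le t\le\langle\gamma,y\rangle\qquad(z\in E,\ y\in U). \tag{3}
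$$

Any coordinate of $y\in U$ can be increased indefinitely without leaving $U$, so $\gamma\ge0$. Pick $j$ with $\gamma_j>0$. Since $A_j\ne0$, there is $x$ with $x^\top A_jx>0$, and we may scale it so that $b(x)<1$. Then $t\ge\langle\gamma,a(x)\rangle>0$. Dividing $\gamma$ by $t$, we may assume that $t=1$.

We have $a(x)/r\in E$ whenever $r>b(x)$, and $y/s\in U$ whenever $0<s<F(y)$. Hence (3) gives

$$
\langle\gamma,a(x)\rangle\le b(x)\quad(x\in\mathbb R^n),\qquad F(y)\le\langle\gamma,y\rangle\quad(y\in\mathbb R^m_{\ge0}), \tag{4}
$$

the second inequality being trivial when $F(y)=0$.

Fix $k$, and let $y\ge0$ range over the vectors supported on $\mathcal I_k$ with $M_{p_k,w^k}(y^k)=1$. Each has $F(y)=1$. So (1), with the two powers exchanged, and (4) give

$$
\mu_k:=M_{q_k,w^k}(\gamma^k)=\inf_y\,\langle\gamma,y\rangle\ge1 .
$$

Put $\alpha^k=\gamma^k/\mu_k$ for each $k$. Then $\alpha\in\mathcal A$ and $\alpha\le\gamma$. Since $a(x)\ge0$, we obtain $\langle\alpha,a(x)\rangle\le\langle\gamma,a(x)\rangle\le b(x)$ for all $x$, which is (ii). ∎

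*Remark.* Both this proof and that of [9] start from (1). The proof in [9] then optimizes over $\mathcal A$, which in general is neither convex nor compact. It therefore needs a change of variables depending on $p_k$ before Sion's theorem applies, and a case analysis to show attainment. A spectral decomposition and Jensen's inequality connect the resulting statement about density matrices to (i). Here the hyperplane supplies the multiplier, and one division places it in $\mathcal A$. Singular matrices and the powers $0$ and $-\infty$ need no separate treatment.

### 4.2 Two Forms

For two forms the hypothesis can be dropped, which recovers [9, Corollary 4.1] up to the parametrization of $\mathcal A$.

**Corollary 4.1 (Two Forms).** *If $m=2$, statements (i) and (ii) of Theorem 4.1 are always equivalent.*

*Proof.* Convexity of $V_{A,B}$ was used only to make $E$ convex, and Proposition 3.2 provides this. ∎

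### 4.3 Nonconvex Envelopes

It is asked in [9] whether a weaker geometric assumption keeps the certificate exact, and whether a measure of nonconvexity bounds the loss. Separating the convex hull of $E$ gives a simple answer to both questions. Let

$$
D=\{y\in\mathbb R^m_{\ge0}\mid y\le z\text{ for some }z\in E\}.
$$

**Corollary 4.2 (Bound on the Loss).** *In the setting of Theorem 4.1, suppose that $\operatorname{conv}E\subseteq\kappa D$ for some $\kappa\ge1$. Then (i) implies $\sum_i\alpha_iw_iA_i\preceq\kappa B$ for some $\alpha\in\mathcal A$. In particular, (i) and (ii) are equivalent if $\operatorname{conv}E\subseteq D$.*

*Proof.* By (i) and monotonicity, $F\le1$ on $D$. Thus the convex set $\kappa^{-1}\operatorname{conv}E$ misses $U$. Separating these two sets gives (3) for all $z$ in $\kappa^{-1}E=\{a(x)\mid\kappa b(x)<1\}$. From (3) onward, the proof of Theorem 4.1 applies with $\kappa B$ in place of $B$. ∎

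*Example 4.1 (Exactness with a nonconvex envelope).* Suppose that the off-diagonal entries of each $A_i$ are nonnegative and those of $B$ are nonpositive. Consider a convex combination $z=\sum_l\lambda_la(u^l)$ with every $b(u^l)<1$, and set $x_j=\big(\sum_l\lambda_l(u^l_j)^2\big)^{1/2}$. The Cauchy–Schwarz inequality gives $x_jx_h\ge\sum_l\lambda_lu^l_ju^l_h$, with equality when $j=h$. Therefore $a(x)\ge z$ and $b(x)\le\sum_l\lambda_lb(u^l)<1$. So $\operatorname{conv}E\subseteq D$, and (i) and (ii) are equivalent for all groups, powers and weights.

This applies to $a(x)=(x_1^2,\,x_2^2,\,(x_1+x_2)^2)$ on $\mathbb R^2$, with $B=cI$ for any $c>0$. Here $V_{A,B}$ is finite at $(1,0,1)$ and $(0,1,1)$ but infinite at their midpoint. Convexity of the envelope is thus not necessary for exactness.

## 5 Conclusions

The sharpness theorem for power-mean majorants follows from one separation in $\mathbb R^m$. The envelope side of the hyperplane gives the matrix inequality, and the power-mean side gives the constraint on the multiplier. The same argument works whenever the convex hull of $E$ misses $U$.

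Two questions are left open. Which families of forms, beyond those above, satisfy $\operatorname{conv}E\subseteq D$? And for which structured families can the constant $\kappa$ be bounded independently of $m$ and $n$?
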